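# The Asymptotic Capacity Region of $p$-Transmitter/$q$-Receiver Fading Multiple-Access Channels with Densely Conferencing Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Gaussian fading Multiple-Access Channel (MAC) in which $p$ transmitters confer over finite-capacity links and each of $q$ receivers decodes every message. The fading is nonnegative and independent across transmitters. The receivers have perfect Channel State Information (CSI), and each transmitter learns a function of its own fading after the conference. Powers, fading moments and conferencing capacities per transmitter stay within fixed bounds. For networks with small links and no bottleneck, the entire capacity region is determined to within a total gap that vanishes as $p$ grows. For a full mesh of comparable links, the gap is $O(p^{-1/3}\log^3p)$. A common message is included when all transmitters have the same incoming capacity. An incoming capacity of $b$ bits per channel use gives the sum capacity of full cooperation with the power multiplied by $1-2^{-2b}$. This formula also holds for sparse vertex-transitive networks of small diameter, such as tori of dimension at least two. For the symmetric unfaded channel, we show that it fails on a ring and that Willems-type message sharing cannot attain it on any network.

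## I. Introduction

Slepian and Wolf [2] found the capacity region of the two-transmitter MAC with a common message. Willems [3] used their result to solve the two-transmitter MAC with conferencing encoders, where it is optimal to spend the conference on exchanging parts of the messages. The Gaussian case was settled in [4]. Haghi, Khosravi-Farsani, Aref and Marvasti [1] treated fading with partial CSI at the transmitters (CSIT). Their common-message theorem allows $p$ transmitters and $q$ receivers, but their conferencing theorem allows only two transmitters and one receiver.

No general characterization is known for more than two conferencing encoders. Three users joined by broadcast pipes were solved in [5], a ring of three was studied in [6], and a chain carrying one message in [7]. Noorzad, Effros and Langberg [8] gave an outer bound for arbitrary private links and showed that one encoder can usefully coordinate the others. Their bound permits full cooperation as soon as every user can export its message. Full cooperation is worth about $\frac12\log p$ in rate, and the question is how much of this gain a limited conference can buy.

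The closest exact result concerns a single source wired to symmetric relays without fading. Saeedi Bidokhti, Kramer and Shamai [9] found its capacity for a range of link rates. With many relays and links of $b>1/2$ bit, their formula yields the power factor $1-2^{-2b}$, while their bounds do not meet for fixed $0<b<1/2$. A related factor appears for a weak wired helper in [10].

In this paper we extend the conferencing theorem of [1] to $p$ transmitters and $q$ receivers, up to a gap that vanishes as $p$ grows. We assume independent fading across transmitters, local CSIT, bounded parameters, and a network with small links and no bottleneck. The resulting region is explicit, and depends on the network only through each transmitter's total outgoing and incoming capacity. A common message is covered when the incoming capacities are equal.

The outer bound holds for every topology and any number of conferencing rounds. It rests on transporting the channel output to a Gaussian vector, a technique taken from proofs of the entropy power inequality [12]. The code forwards quantized codewords, as in the cloud radio downlink [11]. Two further ingredients make it asymptotically optimal: layers whose quantization noise the receivers cancel, and rotating teams of transmitters that replace a central processor.

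Section II defines the model. Section III-A gives the capacity region, Section III-B treats sparse networks, and Section III-C bounds message sharing. Section IV contains numerical examples and Section V concludes.

## II. Preliminaries and Definitions

Logarithms are natural and rates are in nats unless bits are specified. We write $\mathbb C(x)=\frac12\log(1+x)$, $x^+=\max(x,0)$, $\log^+x=(\log x)^+$ and $R_\Sigma=R_1+\dots+R_p$. For random vectors in $\mathbb R^n$, we put $\langle F,G\rangle=\frac1n\mathbb E\sum_tF_tG_t$ and $\|F\|^2=\langle F,F\rangle$.

The distance between rate tuples is $\sum_{i=0}^p|R_i-R_i'|$. Two sets are *within* $\gamma$ of each other if every point of either has distance at most $\gamma$ from the other. Our gaps are therefore totals over all users.

*A) The fading channel*

With $p\ge2$, receiver $j$ observes

$$Y_{j,t}=\sum_{i=1}^pS_{ji,t}X_{i,t}+Z_{j,t},\qquad j=1,\dots,q,\tag{1}$$

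where the noise is white Gaussian with unit variance. The matrices $S_t=(S_{ji,t})$ have nonnegative entries and form a stationary ergodic process, independent of the noise and the messages. The receivers know this process. At each time, the $p$ columns of $S_t$ are independent. The CSIT $E_{i,t}$ of transmitter $i$ is a fixed function of the $i$th column of $S_t$. We drop $t$ when only the one-time distribution matters.

The messages $W_0,W_1,\dots,W_p$ are independent and uniform on sets of size $\lfloor e^{nR_i}\rfloor$. Transmitter $i$ knows $W_0$ and $W_i$. Every receiver must decode all messages with vanishing average error probability.

*B) The conferencing network*

The link from encoder $i$ to encoder $k\ne i$ has capacity $C_{ik}\ge0$. The conference has any finite number of rounds and, as in [1], ends before any CSIT is revealed. Each symbol is a function of the sender's messages and of the symbols it has already received. The logarithms of the alphabet sizes used on a link sum to at most $nC_{ik}$.

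The *view* $V_i$ consists of $W_i$ and all symbols received by encoder $i$. As in [1], the input is $X_{i,t}=f_{i,t}(W_0,V_i,E_{i,t})$, subject to $\|X_i^n\|^2\le P_i$. The capacity region $\mathcal C$ is the closure of the set of achievable tuples $(R_0,\dots,R_p)$.

The outgoing and incoming capacities are

$$a_i=\sum_kC_{ik},\qquad b_i=\sum_kC_{ki}.\tag{2}$$

Let $\delta=\max C_{ik}$. Let $\mu$ be the largest number such that the network can simultaneously route a flow of rate $\mu/p$ from every node to every other node, and put $\eta=\delta/\mu$. A small $\eta$ means that the links are small and there is no bottleneck. Since $(p-1)\mu/p\le b_i\le(p-1)\delta$, we always have $\eta\ge1/p$.

We fix $\kappa\ge1$ and assume throughout that, for all $i$ and $j$,

$$P_i,a_i,b_i\in[1/\kappa,\kappa],\qquad\mathbb E[S_{ji}]\ge1/\kappa,\qquad\mathbb E[S_{ji}^2\mid E_i]\le\kappa.\tag{3}$$

The last condition allows, for example, bounded fading with perfect local CSIT, or Rayleigh fading with a fixed finite quantizer. The letter $K$ denotes constants that depend only on $\kappa$ and may change from line to line.

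A *power policy* is a family of functions $\varphi_i\ge0$ with $\mathbb E[\varphi_i(E_i)]\le P_i$. We abbreviate $\varphi_i(E_i)$ to $\varphi_i$ and define

$$g_{ji}=\mathbb E\big[S_{ji}\sqrt{\varphi_i}\big],\qquad\omega_i=\left(1+\frac{e^{-2R_0}}{e^{2b_i}-1}\right)^{-1/2}.\tag{4}$$

By (3), $g_{ji}^2\le\mathbb E[S_{ji}^2\varphi_i]\le\kappa^2$ and $1/K\le\omega_i\le1$.

## III. Main Results

*III-A) The capacity region for networks with small links*

Let $\mathcal R$ be the union, over all power policies, of the sets of nonnegative tuples that satisfy, for every $j$ and every $\Lambda\subseteq\{1,\dots,p\}$,

$$\sum_{i\in\Lambda}R_i\le\sum_{i\in\Lambda}a_i+\mathbb E\,\mathbb C\Big(\sum_{i\in\Lambda}S_{ji}^2\varphi_i\Big),\tag{5a}$$

$$R_0+R_\Sigma\le\log^+\sum_{i=1}^p\omega_ig_{ji}.\tag{5b}$$

*Theorem 1:* Consider the model of Section II, with independent columns, local CSIT and the bounds (3).

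1. Every tuple in $\mathcal R$ has distance at most $K\eta^{1/3}\log^3p$ from $\mathcal C$.
2. Let $(R_0,\dots,R_p)\in\mathcal C$, and suppose that $R_0=0$ or that all $b_i$ are equal. Then, whatever the value of $\eta$, this tuple has distance at most $Kp^{-1/2}\log^2p$ from $\mathcal R$.

Hence, if $\eta\log^9p\to0$, the capacity region without a common message is determined to within a vanishing gap. If the $b_i$ are also equal, so is the region with a common message.

*Remarks:*

1) A full mesh with all $C_{ik}$ of order $1/p$ has $\eta=O(1/p)$. An arc-transitive graph of degree $d$ and diameter $\Delta$, with equal links, has $\eta\le\Delta/d$ by symmetrized shortest-path routing. The gaps do not depend on $q$.

2) For $R_0=0$ we have $\omega_i^2=1-e^{-2b_i}$. This is the fraction of its power that transmitter $i$ contributes to beamforming.

3) If all $b_i=b$, put $\Gamma_*=\sup_\varphi\min_j\sum_ig_{ji}$. Away from the origin, (5b) with the best policy reads

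$$e^{2(R_0+R_\Sigma)}+\frac{e^{2R_\Sigma}}{e^{2b}-1}\le\Gamma_*^2.\tag{6}$$

Taking $R_\Sigma=0$ identifies $\log\Gamma_*$ as the asymptotic capacity with full cooperation. Taking $R_0=0$ gives the sum rate $\log\Gamma_*+\frac12\log(1-e^{-2b})$.

4) The constraints (5a) are a Gaussian form of those in [3] and [8, Corollary 9]. The new constraint is (5b).

*Proof of Theorem 1:*

<u>Achievability part</u>: We first design a code for an auxiliary *hub system*, and then show that the conference can imitate the hub.

In the hub system the transmitters are partitioned into groups, with $b_i$ constant on each group. Each $W_i$, $i\ge1$, has a *shared part* of rate $m_i$ and a *direct part* of rate $r_i$. A hub knows $W_0$ and all shared parts, but no CSI. It sends each group one index, of rate at most $(1-4\epsilon)b_i$. Transmitter $i$ encodes using only $W_0$, its direct part, its group's index and its current CSIT.

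*Lemma 1:* There is $c_0=c_0(\kappa)>0$ with the following property. Let $p^{-1/3}\le\epsilon\le c_0/\log p$ and $(R_0,\dots,R_p)\in\mathcal R$. Then there are rates

$$R_0'\le R_0,\qquad m_i\le\min(R_i,a_i),\qquad r_i\le(R_i-a_i)^+,$$

with total at least $R_0+R_\Sigma-K\epsilon\log^2p$, that are achievable in the hub system for every partition into groups of size at most $\epsilon^3p$.

*Proof:* See Appendix I.

Take $\epsilon=K_1\eta^{1/3}\log p$ with $K_1=K_1(\kappa)$ large, and let the groups be singletons. Every tuple in $\mathcal R$ has total rate at most $K\log p$. The claim is therefore trivial unless $\epsilon\log p$ is below a small constant, which we now assume. Apply Lemma 1 and multiply each $m_i$ by $1-\epsilon$, at a total cost of $K\epsilon\log p$. Thus $m_i\le(1-\epsilon)a_i$.

Put $\theta=8\kappa\delta\epsilon^{-2}\log p$. Since $\delta=\eta\mu\le2\kappa\eta$, we have $\theta\le1$ for large $K_1$. Let $\mathcal T$ be a random set containing each transmitter independently with probability $\theta$. Divide the block into sub-blocks, one for each value of $\mathcal T$, with lengths proportional to the probabilities. Divide all messages in the same proportions. The *team* $\mathcal T$ will act as the hub of its sub-block. The conference has three steps.

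*Step 1 (export).* Encoder $i$ splits its shared part and sends a piece of rate $m_iC_{ik}/a_i$ to each $k$. This uses the fraction $m_i/a_i\le1-\epsilon$ of each outgoing link. Each node receives a total rate of at most $K\delta\log p$. Call $i$ *busy* if $m_i>\epsilon a_i$. At most $K\epsilon^{-1}\log p$ nodes are busy.

*Step 2 (informing the teams).* We use two-phase routing, as in [16]. Each node first spreads the pieces it received evenly over all $p$ nodes. Every node then holds rate at most $K(\log p)/p$, drawn proportionally from all sub-blocks. It forwards to each other node the portion belonging to that node's teams, which is a fraction $\theta$. The total demand between two nodes is at most

$$\frac{K(\delta+\theta)\log p}{p}\le\frac{K\eta\log^2p}{\epsilon^2}\cdot\frac\mu p\le\frac{\epsilon\mu}p .$$

So this step uses at most the fraction $\epsilon$ of each link. Every team member can now compute all the indices of its sub-block.

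*Step 3 (delivering the indices).* Put $C'_{ik}=(1-2\epsilon)C_{ik}$ if $i$ is not busy, and $C'_{ik}=0$ otherwise. This capacity is still unused, and

$$\sum_iC'_{ik}\ge(1-2\epsilon)b_k-K\delta\epsilon^{-1}\log p\ge(1-3\epsilon)b_k .$$

Each $i\in\mathcal T$ sends to $k$ a separate portion of $k$'s index, of rate up to $C'_{ik}/\theta$ per symbol of the sub-block. Averaged over the sub-blocks, the load is at most $C'_{ik}$.

The rate available to $k$ is $\sum_{i\in\mathcal T}C'_{ik}/\theta$. This is a sum of independent terms in $[0,\delta/\theta]$, with mean at least $(1-3\epsilon)b_k\ge1/(2\kappa)$. By the Chernoff bound, it falls below $(1-4\epsilon)b_k$ with probability at most $\exp(-\epsilon^2\theta/(4\kappa\delta))=p^{-2}$.

The sub-blocks in which this happens for some $k$ occupy at most the fraction $1/p$ of the block. We leave them idle, at a cost of $K(\log p)/p$, and use the code of Lemma 1 in all others. The total loss is at most $K\epsilon\log^2p$, which proves part 1.

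<u>Converse part</u>: The following lemma limits how well a description of small entropy can follow the channel output. The output need not be Gaussian or memoryless.

*Lemma 2:* Let $Y=X+Z$ in $\mathbb R^n$, where $\|X\|<\infty$ and $Z$ is standard Gaussian and independent of $(X,W_0)$. Put $D=(2\pi e)^{-1/2}e^{h(Y|W_0)/n}$. There is a standard Gaussian vector $G$, a function of $(W_0,Y)$, with the following property. If $V$ is finite-valued, $H(V|W_0)\le nb$, and $M$ is a function of $(W_0,V)$, then

$$\|\alpha Y+\lambda G-M\|\ge e^{-b}(\alpha D+\lambda)\qquad\text{for all }\alpha,\lambda\ge0.\tag{7}$$

In particular,

$$\langle Y,G\rangle\ge D,\qquad\langle M,G\rangle\le\sqrt{1-e^{-2b}}\,\|M\|.\tag{8}$$

*Proof:* See Appendix II.

Consider a sequence of codes with vanishing error probability, and let $\epsilon_n\to0$ bound the terms arising from Fano's inequality. For a code of length $n$, define

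$$\varphi_i(x)=\frac1n\sum_t\mathbb E\big[f_{i,t}(W_0,V_i,x)^2\big].$$

This is a power policy, because the views are independent of the state.

*Step 1 (the constraints (5a)).* Let $T$ be the whole conference transcript and $B=(W_0,W_{\Lambda^c},T)$. The transcript is determined by $W_0$, $W_{\Lambda^c}$ and the symbols sent by the encoders in $\Lambda$. Hence

$$n\sum_{i\in\Lambda}(R_i-a_i)\le I(W_\Lambda;Y_j^n\mid B,S^n)+n\epsilon_n .$$

Given $W_0$, a value of $T$ imposes a separate condition on each $W_i$. So, given $(B,S^n)$, the inputs in $\Lambda$ are independent and the other inputs are constant. The Gaussian entropy bound, followed by Jensen's inequality over $B$ and $t$, gives (5a) up to $\epsilon_n$.

*Step 2 (the mean signals).* Fix $j$, write $Y=Y_j^n$, and take $D$ and $G$ from Lemma 2. Removing $S^n$ from the conditioning can only increase entropy, so Fano's inequality gives

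$$e^{R_0+R_\Sigma-\epsilon_n}\le\|Y\|,\qquad e^{R_\Sigma-\epsilon_n}\le D\le\|Y\|.\tag{9}$$

Define the vector $M_i$ by $M_{i,t}=\mathbb E[S_{ji,t}X_{i,t}\mid W_0,V_i]$. Minkowski's integral inequality gives $\|M_i\|\le g_{ji}$. Given the messages, the $p$ summands in (1) are independent with means $M_{i,t}$. Therefore

$$\Big\|Y-\sum_iM_i\Big\|^2\le1+\kappa^2p .$$

It follows that $\|Y\|\le Kp$ and $R_0+R_\Sigma\le K\log p$.

Let $J$ be the set of $i$ with $R_i\le p^{-1/2}$ and $g_{ji}>0$, and put $\bar M=\sum_{i\in J}M_i$. At most $K\sqrt p\log p$ users have $R_i>p^{-1/2}$, so

$$\tau:=\|Y-\bar M\|\le K\sqrt p\log p.\tag{10}$$

For $i\in J$ we have $H(V_i|W_0)\le nb_i'$, where $b_i'=b_i+p^{-1/2}$. This holds for any number of rounds.

*Step 3 (the constraint (5b)).* We claim that

$$e^{2(R_0+R_\Sigma-\epsilon_n)}\le\Big(\sum_i\omega_ig_{ji}\Big)^2+Kp^{3/2}\log p.\tag{11}$$

If $R_0=0$, then (8) and (10) give

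$$D\le\langle Y,G\rangle\le\sum_{i\in J}\sqrt{1-e^{-2b_i'}}\,g_{ji}+\tau\le\sum_i\omega_ig_{ji}+K\sqrt p\log p,$$

and (11) follows from (9).

Suppose instead that all $b_i=b$. If $J$ is empty, then $\|Y\|=\tau$ and (11) is immediate. Otherwise put $g=\sum_{i\in J}g_{ji}$ and $w_i=g_{ji}/g$. With weights $w_i$, the vectors $M_i/w_i$ have average $\bar M$. Apply (7) to each of them with $\alpha=1$, square, and average:

$$\begin{aligned}e^{-2b'}(D+\lambda)^2&\le\sum_{i\in J}w_i\,\|Y+\lambda G-M_i/w_i\|^2\\&=\|Y+\lambda G-\bar M\|^2+\sum_{i\in J}\frac{\|M_i\|^2}{w_i}-\|\bar M\|^2\\&\le(\lambda+\tau)^2+g^2-\|\bar M\|^2 .\end{aligned}$$

Let $\nu=1/(e^{2b}-1)$ and $\nu'=1/(e^{2b'}-1)$. Choosing $\lambda=\nu'D$ gives

$$\|\bar M\|^2+\nu'D^2\le g^2+2\nu'D\tau+\tau^2 .$$

Now use $\|\bar M\|^2\ge\|Y\|^2-2\tau\|Y\|$, $\;\nu-\nu'\le Kp^{-1/2}$ and $D\le\|Y\|\le Kp$. We obtain

$$\|Y\|^2+\nu D^2\le g^2+Kp^{3/2}\log p .$$

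By (9), the left side is at least $e^{2(R_0+R_\Sigma-\epsilon_n)}(1+\nu e^{-2R_0})$. This proves (11).

*Step 4 (removing the error terms).* Let $\epsilon=K_2p^{-1/2}\log p$ with $K_2=K_2(\kappa)$ large. If $\epsilon>1/2$, then $p$ is bounded and the origin is close enough. Otherwise use the policy $\varphi_i'=(1-\epsilon)\varphi_i+\epsilon P_i$, with associated quantities $g'_{ji}$. The triangle inequality for the plane vectors $\omega_iS_{ji}\big(\sqrt{(1-\epsilon)\varphi_i},\sqrt{\epsilon P_i}\big)$, followed by (11), gives

$$\Big(\sum_i\omega_ig'_{ji}\Big)^2\ge(1-\epsilon)\Big(\sum_i\omega_ig_{ji}\Big)^2+\frac{\epsilon p^2}K\ge(1-\epsilon)e^{2(R_0+R_\Sigma-\epsilon_n)}.$$

Also $\varphi_i'\ge(1-\epsilon)\varphi_i$. Fix $n$ with $\epsilon_n\le\epsilon$. Under $\varphi'$, every constraint in (5) is then violated by at most $2\epsilon$.

Lower each $R_i$ that exceeds $a_i$ to $\max(a_i,R_i-2\epsilon)$. There are at most $K\log p$ such rates, and this restores (5a). The right side of (5b) has slope at most $e^{-2/\kappa}<1$ in $R_0$. Lowering the total rate by a further $K\epsilon$, or to zero, therefore restores (5b). The tuple has moved by at most $K\epsilon\log p$, which proves part 2. ∎

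*III-B) Sparse networks*

In a network of bounded degree the links are not small. The trade-off (6) nevertheless remains valid for a wide class of such networks.

*Theorem 2:* In the model of Section II, let the network be a connected vertex-transitive graph of degree $d$ and diameter $\Delta$, in which every edge carries two opposite links of capacity $b/d$. Then the set of pairs $(R_0,R_\Sigma)$ attained in $\mathcal C$ is within $K(d\Delta/p)^{1/4}\log^2p$ of the set consisting of the origin and the nonnegative pairs that satisfy (6).

The gap vanishes for hypercubes and for tori with equal sides in any fixed dimension of at least two.

*Proof of Theorem 2:* The converse is part 2 of Theorem 1.

For achievability, put $\epsilon=(d\Delta/p)^{1/4}\ge p^{-1/3}$. As before, we may assume that $\epsilon\log p$ is small, which also makes $p$ large. Give every user the rate $R_\Sigma/p\le a_i$. Then (5a) holds, and the code of Lemma 1 has no direct parts. Its shared parts may be replaced by any message of the same total rate known to the hub.

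A connected vertex-transitive graph has edge connectivity $d$ [17, Lemma 3.3.3]. Edmonds' theorem [18] states that if at least $d$ arcs enter every nonempty set not containing a root, then there are $d$ arc-disjoint spanning arborescences with that root. Fix a root and one of these arborescences. The root acts as the hub, for its own message.

Put $m=\lceil\epsilon^3p/3\rceil$. Repeatedly choose a deepest vertex with at least $m$ arcs below it, and detach some of its branches with between $m$ and $2m-1$ arcs in total. This is possible because each of its branches has at most $m$ arcs. Including the final remainder, we obtain at most $4\epsilon^{-3}$ arc-disjoint subtrees, each with at most $\epsilon^3p$ arcs. The heads of the arcs of a subtree form a group, and the hub forms its own group.

The hub sends each group's index along a shortest path to the root of the subtree, and then down the subtree. The subtrees load each arc of the arborescence by $(1-4\epsilon)b$. The paths add a total load of at most $4\epsilon^{-3}\Delta b$.

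Now time-share uniformly over the $d$ arborescences and over all automorphisms of the graph. Every orbit of arcs has at least $p$ elements, so each link carries at most

$$\frac{(1-4\epsilon)b}{d}+\frac{4\Delta b}{\epsilon^3p}=\frac bd .$$

The rates of Lemma 1 do not depend on the partition, so they are achievable. ∎

Some restriction on the network is necessary. By the *unfaded channel* we mean the case $q=1$, $S_{1i}\equiv1$, $P_i=1$, $R_0=0$, for which $\Gamma_*=p$.

*Proposition 1:* Fix $b>0$. Let $C_\Sigma(p)$ be the sum capacity of the unfaded channel on a ring with links of capacity $b/2$ in each direction. Then

$$\limsup_{p\to\infty}\,[C_\Sigma(p)-\log p]<\tfrac12\log(1-e^{-2b}).$$

*Proof:* See Appendix III.

*III-C) Message sharing*

A *message-sharing code* splits the messages into independent uniform pieces. The conference reveals each piece to some of the transmitters, and each codeword is an arbitrary function of the pieces its transmitter knows. Such codes are optimal for two transmitters [1], [3].

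*Proposition 2:* Fix $b>0$. On the unfaded channel, with any network in which all $b_i=b$, message-sharing codes achieve at most $\log p+\frac12\log\psi(b)+o(1)$ as $p\to\infty$, where

$$\psi(b)=\begin{cases}b/2,&b\le1,\\(1+e^{2-2b})^{-1},&b\ge1.\end{cases}$$

We have $\psi(b)<1-e^{-2b}$ for every $b>0$, and the ratio of the two tends to $1/4$ as $b\to0$. In this limit, message sharing loses at least one bit wherever (6) is tight.

*Proof of Proposition 2:* Let piece $s$ have rate $r_s$ and be known to $k_s$ transmitters, with $k_1\ge\dots\ge k_m\ge1$. Each transmitter can learn foreign pieces of total rate at most $b$, so $\sum_sk_sr_s\le pb+R_\Sigma$.

Let $X_{i}^{(s)}$ be the $s$th martingale difference of $X_i^n$ when the pieces are revealed in order. It vanishes unless transmitter $i$ knows piece $s$. Put $F_s=\sum_i\|X_i^{(s)}\|^2$, so that $\sum_sF_s\le p$. Let $y_s=\exp(2\sum_{u\ge s}r_u)$ and $y_{m+1}=1$. Fano's inequality given the first $s-1$ pieces, together with the Cauchy–Schwarz inequality, gives

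$$e^{-2\epsilon_n}y_s\le1+\sum_{u\ge s}k_uF_u .$$

Multiply by $1/k_s-1/k_{s-1}\ge0$, with $1/k_0=0$, and sum over $s$. This gives $e^{-2\epsilon_n}\sum_s(y_s-y_{s+1})/k_s\le p+1$.

Let $\ell(x)\le1$ take the values $k_s/p$ on consecutive intervals of lengths $r_s$. Our two inequalities become

$$e^{2(R_\Sigma-\epsilon_n)}\int_0^{R_\Sigma}\frac{2e^{-2x}}{\ell(x)}\,dx\le p(p+1),\qquad\int_0^{R_\Sigma}\ell(x)\,dx\le b+\frac{R_\Sigma}p .$$

We may assume $R_\Sigma\to\infty$, and we know $R_\Sigma=O(\log p)$. For each fixed $\lambda>0$, the first integral is therefore at least

$$\int_0^\infty\min_{0<\ell\le1}\Big(\frac{2e^{-2x}}\ell+\lambda\ell\Big)dx-\lambda b-o(1).$$

For $b\le1$ take $\lambda=2/b^2$, with minimizer $\ell=be^{-x}$. For $b\ge1$ take $\lambda=2e^{2-2b}$, with minimizer $\ell=\min(1,e^{b-1-x})$. In both cases the expression equals $1/\psi(b)-o(1)$. ∎

## IV. Numerical Examples

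The table gives the limiting loss in sum rate relative to full cooperation, for the unfaded channel on a uniform full mesh or a square torus. All entries, including $b$, are in bits per channel use. They evaluate (6) and Proposition 2 and are not finite-$p$ simulations.

| Incoming capacity $b$ | 0.1 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Loss of an optimal code | 1.475 | 0.500 | 0.208 | 0.047 | 0.003 |
| Lower bound on the loss of message sharing | 2.425 | 1.264 | 0.764 | 0.274 | 0.021 |

One conferencing bit per transmitter thus recovers all but $0.21$ bit of the unbounded cooperation gain.

With identical transmitters of power $P$ and one receiver, the Cauchy–Schwarz inequality gives $\Gamma_*^2=p^2P\,\mathbb E\big[(\mathbb E[S|E])^2\big]$. The optimal policy is proportional to $(\mathbb E[S|E])^2$. For Rayleigh fading with density $2se^{-s^2}$, the last expectation is $\pi/4$ without CSIT. It is about $0.927$ when each transmitter learns whether $S>1$. This bit of CSIT adds about $0.12$ bit to the limiting sum capacity, for every $b$.

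## V. Conclusion

For independent fading, local CSIT and bounded parameters, we determined the capacity region of the fading MAC with many conferencing encoders up to a vanishing gap, when the links are small and the network has no bottleneck. A common message is covered when the incoming capacities are equal. The same sum capacity holds on sparse vertex-transitive networks of small diameter. On the unfaded channel it is attained neither on a ring nor by message sharing.

The gaps were not optimized and are informative only for large $p$. Three questions remain open here: the exact region for fixed $p\ge3$, the limiting constant for the ring, and the region with a common message and unequal incoming capacities.

## Appendix I: Proof of Lemma 1

We take $c_0$ small, which also forces $p$ to be large. Let $\Pi=\{i:R_i>a_i\}$, so that $|\Pi|\le K\log p$. The transmitters in $\Pi$ send direct parts, and the others beamform. Put

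$$\Gamma=\min_j\sum_{i\notin\Pi}\omega_ig_{ji}.$$

We will use (5a) only for $\Lambda\subseteq\Pi$. We may therefore replace all policies outside $\Pi$ by the constants $P_i$ if this increases $\Gamma$. Consequently

$$p/K\le\Gamma\le\kappa p,\qquad R_0+R_\Sigma\le\log(\Gamma+\kappa|\Pi|)\le\log\Gamma+K\epsilon.\tag{12}$$

*Layers.* Define

$$z_*=\frac1{\epsilon p^2},\quad z_0=1,\quad z_1=\max(e^{-2R_0},z_*),\quad z_\ell=\max(\epsilon^\ell z_1,z_*)\ \ (\ell\ge2).$$

Let $L$ be the first index $\ell\ge1$ with $z_\ell=z_*$, and reset $z_{L+1}=0$. Then $L\le K\log p$. Let $U_0,\dots,U_L$ be independent centered Gaussians with variances $\zeta_\ell=z_\ell-z_{\ell+1}$.

Transmitter $i$ will obtain $\hat U_{i\ell}=U_\ell+Q_{i\ell}$. The centered Gaussian noise $Q_{i\ell}$ is identical within a group and independent across groups and layers. Its variance is $\nu_{i\ell}\zeta_\ell$, where

$$\nu_{i0}=0,\qquad\nu_{i1}=\frac1{e^{2\beta_i}-1},\qquad\nu_{i\ell}=\frac1\epsilon\ \ (\ell\ge2),\qquad\beta_i=(1-4\epsilon)b_i-L\epsilon .$$

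Layer $0$ carries only bits of $W_0$ and needs no description. For the others,

$$\sum_{\ell\ge1}I(U_\ell;\hat U_{i\ell})\le\beta_i+L\epsilon/2<(1-4\epsilon)b_i.\tag{13}$$

Since $z_*\le\epsilon^2$, the variance of $\sum_\ell\hat U_{i\ell}$ is at most $1+\nu_{i1}z_1+z_2/\epsilon\le\omega_i^{-2}+K\epsilon\log p$. Transmitter $i$ sends $X_i=\sqrt{\varphi_i(E_i)}\,\tilde X_i$, where

$$\tilde X_i=c\,\omega_i\sum_\ell\hat U_{i\ell}\qquad(i\notin\Pi).$$

Here $c=1-K\epsilon\log p$ is chosen so that $\mathbb E[\tilde X_i^2]<1$. For $i\in\Pi$, $\tilde X_i$ is an independent Gaussian of variance $1-\epsilon$.

*Encoding.* Generate independent i.i.d. Gaussian codebooks for the layers and the direct parts. The strong functional representation lemma [21] states the following. For any pair $(U,\hat U)$ with finite mutual information $I$, there is a variable $\Omega$ independent of $U$ such that $\hat U$ is a function of $(U,\Omega)$ and $H(\hat U|\Omega)\le I+\log_2(I+1)+4$, in bits.

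Apply it to long segments of each transmitted layer codeword, independently for each group, layer and segment. Give all the variables $\Omega$ to all terminals. The hub describes the outputs by prefix codes. By (13) and the law of large numbers, a group's descriptions fit into its index with probability tending to one. A transmitter stays silent if its index overflows or if $\frac1n\sum_t\tilde X_{i,t}^2>1$. Both events have vanishing probability, and the power constraints hold for every realization of the code.

*Decoding.* Each receiver decodes layers $0,\dots,L-1$ in order. Having decoded a layer, it computes all the $\hat U^n_{i\ell}$ from the variables $\Omega$ and subtracts their contribution, *including the quantization noise*. It then decodes layer $L$ jointly with the direct parts.

At each stage the unsent codewords are independent of the received sequence, and the information densities converge by the ergodic theorem. Threshold decoding therefore succeeds under the usual single-user and MAC conditions on mutual information given $S$. We then fix one good realization of the codebooks and of the variables $\Omega$.

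*Analysis of the rates.* Fix $j$. Every layer reaches receiver $j$ with the same gain

$$A=c\sum_{i\notin\Pi}\omega_iS_{ji}\sqrt{\varphi_i},\qquad\mathbb E[A]\ge c\Gamma,\qquad\operatorname{Var}A\le\kappa^2p .$$

By Chebyshev's inequality, the event $\mathcal G=\{A\ge(1-\epsilon)c\Gamma\}$ has probability at least $1-K/(\epsilon^2p)\ge1-K\epsilon$.

Let $N_\ell$ be the variance, given $S$, of the received quantization noise from layers $\ell,\dots,L$. The Cauchy–Schwarz inequality within each group gives

$$\mathbb E[N_\ell]\le\kappa^2\epsilon^3p^2\max_i\sum_{k\ge\ell}\nu_{ik}\zeta_k .$$

The last sum is at most $Kz_1+z_2/\epsilon$ for $\ell\le1$, and equals $z_\ell/\epsilon$ for $\ell\ge2$. If $L\ge2$, then $z_2\ge\epsilon^2z_1$, and $z_{\ell+1}\ge\epsilon z_\ell$ for $2\le\ell<L$. In all cases,

$$\mathbb E[N_\ell]\le K\epsilon p^2z_{\ell+1}\quad(\ell<L),\qquad\mathbb E[N_L]\le K\epsilon.\tag{14}$$

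For $\ell<L$, put $N=1+N_\ell+(1-\epsilon)\sum_{i\in\Pi}S_{ji}^2\varphi_i$. Since $\epsilon p^2z_{\ell+1}\ge1$, we have $\mathbb E[N]\le K\epsilon p^2z_{\ell+1}\log p$. The mutual information for layer $\ell$ is

$$\mathbb E\Big[\tfrac12\log\frac{A^2z_\ell+N}{A^2z_{\ell+1}+N}\Big]\ge\mathbb E\Big[1_{\mathcal G}\Big(\tfrac12\log\frac{z_\ell}{z_{\ell+1}}-\frac N{2A^2z_{\ell+1}}\Big)\Big].$$

So every receiver can decode this layer at the rate

$$\varrho_\ell=\Big(\tfrac12\log\frac{z_\ell}{z_{\ell+1}}-K\epsilon\log p\Big)^+ .$$

Note that $\varrho_0\le R_0$.

The last stage is a fading MAC with noise variance $1+N_L$. We use (14) and the inequality $\mathbb C(x/y)\ge\mathbb C(x)-\frac12\log y$ for $y\ge1$. For a set $\Lambda\subseteq\Pi$ of direct parts, the mutual information is at least $\mathbb E\,\mathbb C(\sum_{i\in\Lambda}S_{ji}^2\varphi_i)-K\epsilon$. By (5a), these conditions hold for $r_i=(R_i-a_i-K\epsilon)^+$.

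For a set containing layer $L$, the mutual information is at least $\mathbb E\,\mathbb C(A^2z_*)-K\epsilon$. Restricting to $\mathcal G$ shows that this exceeds

$$I_*=\tfrac12\log(\Gamma^2z_*)-K\epsilon\log p .$$

We have $I_*\ge\frac12\log\frac1{K\epsilon}$, whereas $\sum_ir_i\le\mathbb C(\kappa^2|\Pi|)\le\frac12\log(K\log p)$. For small $c_0$, the rate $\varrho_L=I_*-\sum_ir_i$ is therefore positive, and it meets these conditions.

The sum of the rates telescopes, and (12) gives

$$\sum_{\ell=0}^L\varrho_\ell+\sum_ir_i\ge\log\Gamma-K\epsilon\log^2p\ge R_0+R_\Sigma-K\epsilon\log^2p .$$

Fill layer $0$ with bits of $W_0$. Fill layers $1,\dots,L$ with the rest of $W_0$ and with shared parts of rates $\min(R_i,a_i)$, lowering these rates if they do not fit. The total loss is at most $K\epsilon\log^2p$, and none of the rates depends on the partition. ∎

## Appendix II: Proof of Lemma 2

We use the triangular transport of [12] and the concavity of entropy along transport paths [13]. The first inequality in (8) is a known consequence of such arguments; see [14]. For an unbiased description $M$ of $Y$, (7) leads to the distortion $D^2/(e^{2b}-1)$, known for Gaussian sources from [15].

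Given $W_0=w$, the vector $Y$ has a smooth, positive and bounded density $f_w$. Define $\Phi_k(y_1,\dots,y_k)$ as the standard normal quantile of the conditional distribution function of $Y_k$ given the earlier coordinates and $w$. Then $G=\Phi(Y)$ is standard Gaussian. The map $\Phi$ is smooth and triangular, with $\partial_k\Phi_k>0$.

With $\phi$ the standard Gaussian density,

$$\frac1n\sum_k\log\partial_k\Phi_k(Y)=\frac1n\log\frac{f_{W_0}(Y)}{\phi(G)}.$$

This variable is integrable, with mean $-\log D$.

For $(\alpha,\lambda)\ne(0,0)$, the map $y\mapsto\alpha y+\lambda\Phi(y)$ is triangular with positive diagonal, hence injective. Let $F=\alpha Y+\lambda G$. The change-of-variables formula and the convexity of $x\mapsto\log(\alpha+\lambda e^x)$ give

$$h(F|W_0)=h(Y|W_0)+\mathbb E\sum_k\log(\alpha+\lambda\,\partial_k\Phi_k)\ge n\log\big(\sqrt{2\pi e}\,(\alpha D+\lambda)\big).$$

On the other hand,

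$$h(F|W_0)\le H(V|W_0)+h(F-M\mid W_0,V)\le nb+n\log\big(\sqrt{2\pi e}\,\|F-M\|\big).$$

Together these prove (7).

Taking $V$ constant, $M=0$ and $\alpha=1$ gives $\|Y+\lambda G\|^2\ge(D+\lambda)^2$. Letting $\lambda\to\infty$ yields $\langle Y,G\rangle\ge D$. Taking $\alpha=0$ gives $2\lambda\langle M,G\rangle\le(1-e^{-2b})\lambda^2+\|M\|^2$, and optimizing over $\lambda$ completes (8). ∎

## Appendix III: Proof of Proposition 1

We combine conditioning on random nodes, as in [20], with Ozarow's auxiliary noisy observation [19].

Put $\rho=\sqrt{1-e^{-2b}}$ and suppose the claim fails. By (9), there are codes for a sequence $p\to\infty$ with $D/p\ge\rho-o(1)$. Write $X_i$ for $X_i^n$.

Choose nodes $I_1,I_2,\dots$ independently and uniformly, and let $\mathbf V_k=(V_{I_1},\dots,V_{I_k})$. For fixed positions of these nodes, define

$$c_k(i,l)=\big\langle X_i-\mathbb E[X_i|\mathbf V_k],\;X_l-\mathbb E[X_l|\mathbf V_k]\big\rangle .$$

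Let $v_k$ and $u_k$ be the averages of $c_k(i,l)$ and $c_k(i,i)$, taken over the positions and over independent uniform $i,l$. Then $v_k\ge0$ and $0\le u_k\le1$.

*An upper bound on $v_k$.* Revealing $V_l$ reveals $X_l-\mathbb E[X_l|\mathbf V_k]$, whose norm is at most one. This lowers $c_k(i,i)$ by at least $c_k(i,l)^2$. The average of $c_k(i,l)^2$ is therefore at most $u_k-u_{k+1}$.

The view of a node determines all symbols on its links. Fixing $\mathbf V_k$ thus imposes separate conditions on the messages in the segments that remain when the chosen nodes are deleted. Hence $c_k(i,l)=0$ unless $i$ and $l$ lie in the same segment. That event has probability at most $2/(k+1)$, the probability that two given points among $k+2$ uniform points on a circle are adjacent. The Cauchy–Schwarz inequality gives $v_k^2\le2(u_k-u_{k+1})/(k+1)$, so

$$\sum_{k\ge1}(k+1)v_k^2\le2.\tag{15}$$

*A lower bound on $v_k$.* Fix $k$. Let $U=G+Z'/\sqrt k$, with $G$ from Lemma 2 and $Z'$ an independent standard Gaussian vector. For fixed positions,

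$$\begin{aligned}\sum_{s=1}^kH(V_{I_s})&\ge\sum_{s=1}^kI(V_{I_s};U)+H(\mathbf V_k|U)\\&\ge\sum_{s=1}^kI(V_{I_s};U)+I(\mathbf V_k;Y)-\frac n2\log(k+1).\end{aligned}\tag{16}$$

The second line uses $H(\mathbf V_k)\ge I(\mathbf V_k;Y)$ and $I(\mathbf V_k;U)\le I(G;U)$. We divide (16) by $n$ and average over the positions, using three estimates.

First, the average of $H(V_i)/n$ is at most $b+R_\Sigma/p=b+o(1)$.

Second, put $\gamma_i=\langle G,X_i\rangle$. Estimating $U$ by $\gamma_iX_i$ gives

$$\frac1nI(V_i;U)\ge-\frac12\log\Big(1-\frac{k\gamma_i^2}{k+1}\Big).$$

The right side is convex in $\gamma_i$. By (8), the average of the $\gamma_i$ is at least $(D-1)/p\ge\rho-o(1)$.

Third, the Gaussian entropy bound and Jensen's inequality show that the average of $I(\mathbf V_k;Y)/n$ is at least $\frac12\log\big(D^2/(1+p^2v_k)\big)$.

Substituting into (16),

$$kb\ge-\frac k2\log\Big(1-\frac{k\rho^2}{k+1}\Big)+\frac12\log\frac{\rho^2}{(k+1)(v_k+p^{-2})}-o(1).$$

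Since $1-\frac{k\rho^2}{k+1}=e^{-2b}\big(1+\frac{e^{2b}-1}{k+1}\big)$, the first term on the right is at least $kb-(e^{2b}-1)/2$. Thus, for every fixed $k$,

$$(k+1)v_k\ge\rho^2\exp(1-e^{2b})-o(1).$$

Because the harmonic series diverges, this contradicts (15) for large $p$. ∎
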